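# Scale collapse and large deviations of the residual Hill estimator in a heavy-tailed location-scale model

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the fixed design model $Y=a(x)+b(x)Z$, Ahmad, Deme, Diop and Girard estimate the tail-index $\gamma$ of $Z$ by applying Hill's estimator to the $k$ largest residuals, standardized with kernel quantiles of bandwidth $h$. We ask whether gross errors are as rare as they would be if $Z$ were observed. We assume that $a$ and $b$ are continuous, that the density of $Z$ is regular, that $h\to0$, $nh\to\infty$, that $k$ is intermediate, and that $nh\log(n/k)/k$ has a limit in $[0,\infty]$. We then find the exact exponential rates of both tails of the estimator. Underestimation has the same rate as with observed errors. Overestimation does so at every level if and only if the above limit is infinite or $\gamma\ge1/\theta$, where $\theta$ solves an extremal problem involving only the kernel and the quantile levels. Otherwise, large overestimates come from a local collapse of the scale estimate. For the uniform kernel and the quartiles, the critical index $1/\theta$ is exactly $3/4$. A floor on the scale estimate removes the loss.

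**Keywords:** Tail-index, location-scale model, residuals, large deviations, interquantile range

**MSC:** 62G32, 60F10, 62G08

## 1 Introduction

The large deviations of Hill's estimator [11] are well understood for independent and identically distributed (iid) data. An error of fixed size has a probability that is exponentially small in the number $k$ of order statistics used, see [4]. Such rates have recently served as a criterion for comparing tail-index estimators [9].

In regression and time series models, the estimator is applied to residuals. Autoregressions are treated in [12]. Ahmad, Deme, Diop and Girard [1] consider a nonparametric location-scale model and standardize each observation by a kernel quantile and a kernel interquantile range. Multivariate covariates are covered by [2] and general heteroscedastic models by [8]. See also [6] for heteroscedastic data that are not standardized. These works give conditions for consistency and asymptotic normality. In [1], the Gaussian limit is that of the *oracle*, which is Hill's estimator computed on the unobserved errors. We know of no large deviation result for a Hill estimator computed on residuals.

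We ask whether the estimator of [1] also has the large deviations of the oracle. A residual can be large because its denominator is small. This requires a number of observations proportional to the window size $nh$ to nearly coincide, which is very unlikely. However, the same event inflates a number of residuals that is also proportional to $nh$. The two factors cancel and leave a finite constant $\theta$, which competes with $1/\gamma$. Under the assumptions of Section 4, we compute the resulting rate function. We also find $\theta$ exactly for the uniform kernel and symmetric quantile levels at least as far apart as the quartiles.

Some of the ingredients have precedents. A random denominator also changes large deviation rates for self-normalized sums [14]. Implosion of scale estimators is a standard notion of robust statistics [13], and tail probabilities of estimators are linked to breakdown points in [10]. The problem defining $\theta$ resembles the local majority problem of [7]. None of these four papers is used in the proofs.

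Sections 2 and 3 recall the model and the estimator. The results are stated in Section 4 and evaluated on examples in Section 5. All proofs are in the Appendix.

## 2 The heavy-tailed location-scale model

The observations are
$$Y_i=a(x_i)+b(x_i)Z_i,\qquad x_i=i/n,\quad i=1,\dots,n. \tag{1}$$
The $Z_i$ are iid, and their survival function $\bar F_Z$ is regularly varying with index $-1/\gamma<0$. Let $q_Z(\alpha)=\inf\{z:\bar F_Z(z)\le\alpha\}$. As in [1], levels $0<\mu_3<\mu_2<\mu_1<1$ are fixed, and $a$ and $b$ are identified by
$$q_Z(\mu_2)=0,\qquad q_Z(\mu_3)-q_Z(\mu_1)=1. \tag{2}$$

## 3 Inference

For a kernel $K$ and a bandwidth $h=h_n$, let
$$\hat{\bar F}_n(y\mid x)=\sum_{j=1}^n\mathbb 1_{\{Y_j>y\}}\int_{x_{j-1}}^{x_j}\frac1hK\Big(\frac{x-t}h\Big)dt,\qquad \hat q_n(\alpha\mid x)=\inf\{y:\hat{\bar F}_n(y\mid x)\le\alpha\},$$
with $x_0=0$. For $i\in I_n=\{\lfloor nh\rfloor,\dots,n-\lfloor nh\rfloor\}$, put
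$$\hat a_i=\hat q_n(\mu_2\mid x_i),\qquad \hat b_i=\hat q_n(\mu_3\mid x_i)-\hat q_n(\mu_1\mid x_i),\qquad \hat Z_i=(Y_i-\hat a_i)/\hat b_i .$$
Order statistics are written in decreasing order throughout. With $k=k_n$, the estimator of [1] is
$$\hat\gamma_n=\frac1k\sum_{j=1}^k\log\big(\hat Z_{(j)}/\hat Z_{(k+1)}\big).$$
It is set to $0$ when this expression is undefined. Given a sequence $\rho_n>0$, we denote by $\check\gamma_n$ the variant in which $\hat b_i$ is replaced by $\max\{\hat b_i,\ \rho_n(1+|\hat a_i|)\}$.

## 4 Main results

Four assumptions are used.

**(A.1)** (1) and (2) hold, $a$ and $b$ are continuous on $[0,1]$, and $b>0$. The variable $Z$ has a continuous density $f_Z$, which is positive at $q_Z(\mu_1)$, $q_Z(\mu_2)$ and $q_Z(\mu_3)$.

**(A.2)** $\sup_{z\in\mathbb R}\,(1+|z|)f_Z(z)/\bar F_Z(z)<\infty$.

**(A.3)** $K$ is a bounded density that vanishes outside $[-1,1]$.

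**(A.4)** $h\to0$, $nh\to\infty$, $k\to\infty$ and $k/n\to0$.

Condition **(A.2)** is a bound of von Mises type, satisfied for instance by Student distributions. No second-order condition is needed. The rate function of the oracle is
$$R_\infty(v)=v/\gamma-1-\log(v/\gamma),\qquad v>0.$$

A *pattern* is a triple $(g,u,c)$ of compactly supported measurable functions $\mathbb R\to[0,1]$ such that $g\le u$, $u+c\le1$, $\|g\|:=\int g>0$, and
$$K*u\le\mu_3\quad\text{and}\quad K*(u+c)\ge\mu_1\qquad\text{on }\{g>0\}. \tag{3}$$
A pattern describes a stretch of the sample, with $h$ as the unit of length. A local proportion $c$ of the observations nearly coincide, and a proportion $u$ lie above this cluster. Where (3) holds, the three estimated quantiles fall in the cluster, so that $g$ counts inflated residuals. With infima taken over all patterns, define
$$\theta=\inf\frac{\|c\|}{\|g\|},\qquad J_\tau(y)=\inf\,\|c\|\Big(\tau+\frac y{\|g\|}\Big)\quad(y>0),\qquad J_\tau(0)=0,$$
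for $0\le\tau<\infty$. Finally, let
$$R_\tau(v)=\inf_{0\le y\le v-\gamma}\{R_\infty(v-y)+J_\tau(y)\},\qquad v\ge\gamma .$$

**Theorem 1.** *Assume **(A.1)**–**(A.4)** and $\gamma\,nh\log(n/k)/k\to\tau\in[0,\infty]$. Then*
$$\lim_{n\to\infty}\frac1k\log\mathbb P(\hat\gamma_n\le v)=-R_\infty(v)\qquad\text{for }0<v<\gamma,$$
$$\lim_{n\to\infty}\frac1k\log\mathbb P(\hat\gamma_n\ge v)=-R_\tau(v)\qquad\text{for }v>\gamma.$$

This answers the question of the introduction.

**Corollary 1.** *Under the assumptions of Theorem 1, $R_\tau=R_\infty$ on $(\gamma,\infty)$ if and only if $\tau=\infty$ or $\theta\gamma\ge1$. If $\tau=0$ and $\theta\gamma<1$, then*
$$R_0(v)=\begin{cases}R_\infty(v),&\gamma\le v\le\gamma/(1-\theta\gamma),\\ \theta v+\log(1-\theta\gamma),&v\ge\gamma/(1-\theta\gamma).\end{cases}$$

The condition $nh/(k\log n)\to\infty$ of [1, Theorem 3] implies $\tau=\infty$, so the oracle rates hold there. Finite $\tau$ corresponds to $k$ larger than $nh$. Such choices occur in practice: the insurance example of [1] has $k=130$ and $nh\approx44$.

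The critical index $1/\theta$ does not depend on $a$, $b$, $\mu_2$ or the law of $Z$. The next result locates it.

**Theorem 2.** *Assume **(A.3)**.*

*(i) One has $\mu_1-\mu_3\le\theta\le(\mu_1-\mu_3)/\mu_3$. If $K$ is even and nonincreasing on $[0,\infty)$, then also $\theta\ge(\mu_1-\mu_3)/(2\mu_3)$.*

*(ii) If $K=\frac12\mathbb 1_{[-1,1]}$, $\mu_3=p\le1/4$ and $\mu_1=1-p$, then*
$$\theta=\frac1{2p}-\frac23 .$$

*(iii) If $K(t)=\frac{15}{16}(1-t^2)^2\mathbb 1_{\{|t|\le1\}}$, $\mu_3=1/4$ and $\mu_1=3/4$, then $1\le\theta<1.93$.*

The quantile levels do not appear in the Gaussian limit of [1], but they govern the large deviations. For an even unimodal kernel and levels $p$ and $1-p$, part (i) shows that $p\le\gamma/(2+2\gamma)$ suffices for the oracle rates. The last theorem gives a remedy that needs no knowledge of $\gamma$, and it confirms the cause of the loss.

**Theorem 3.** *Let the assumptions of Theorem 1 hold.*

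*(i) Suppose $\rho_n\to0$ and $\rho_n\,q_Z(k/n)\ge1$ for large $n$, as is the case for $\rho_n=1/\log(n/k)$. Then both limits of Theorem 1 hold for $\check\gamma_n$ with the rate $R_\infty$.*

*(ii) If $v>\gamma$ and $R_\tau(v)<R_\infty(v)$, then*
$$\mathbb P\Big(\min_{i\in I_n}\frac{\hat b_i}{1+|\hat a_i|}<\frac1{q_Z(k/n)}\ \Big|\ \hat\gamma_n\ge v\Big)\to1 .$$

## 5 Illustration

The simulations of [1] use the kernel and levels of Theorem 2(iii), with Student errors having $1$, $2$ and $4$ degrees of freedom. We have not determined $\theta$ exactly for this kernel, but the bounds decide all three cases. For finite $\tau$, the oracle rates hold with one degree of freedom. They fail at large $v$ with two and with four.

Now take the uniform kernel and the quartiles, so that $\theta=4/3$, and let $\tau=0$. The table gives the rates at which $\hat\gamma_n$ wrongly indicates an infinite variance ($v=1/2$) or an infinite mean ($v=1$). The values are the limits given by Corollary 1.

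| $\gamma$ | $R_\infty(1/2)$ | $R_0(1/2)$ | $R_\infty(1)$ | $R_0(1)$ |
|---|---|---|---|---|
| $1/4$ | 0.307 | 0.261 | 1.614 | 0.928 |
| $1/10$ | 2.391 | 0.524 | 6.697 | 1.190 |

As $\gamma\downarrow0$, the oracle rate tends to infinity, whereas $R_0(v)$ stays below $\theta v$.

## A Appendix: Proofs

Paragraph A.1 contains four lemmas. Paragraph A.2 bounds the cost of a collapse and compares $\hat\gamma_n$ with Gamma variables. The theorems are proved in Paragraph A.3.

Except in the proof of Theorem 2, **(A.1)**–**(A.4)** are in force, and statements hold almost surely for $n$ large. Put $\log^+z=\log\max(z,1)$ and
$$N=nh,\qquad L=\log q_Z(k/n)\sim\gamma\log(n/k),\qquad \delta=\frac{\mu_1-\mu_3}{2\|K\|_\infty}<1 .$$
The variables $\zeta_i=-\log\bar F_Z(Z_i)$ are iid standard exponential. Let $\hat\ell_i=\log^+\hat Z_i$ and $\ell_i=\log^+Z_i=\Lambda(\zeta_i)$, where $\Lambda(s)=\log^+q_Z(e^{-s})$.

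We use three classical facts.

* *Potter's bounds* [3, Theorem 1.5.6]. For $\varepsilon>0$ and $s\ge s'$ with $s'$ large, $|\Lambda(s)-\Lambda(s')-\gamma(s-s')|\le\varepsilon\gamma(s-s')+\varepsilon$. Also $\bar F_Z(ze^{-t})\le2e^{2t/\gamma}\bar F_Z(z)$ for $t\ge0$ and $ze^{-t}$ large.
* *Rényi's representation.* The scaled spacings $j(\zeta_{(j)}-\zeta_{(j+1)})$ of a standard exponential sample are iid standard exponential.
* *Cramér's theorem* [5, Theorem 2.2.3]. If $\Sigma_l$ is Gamma with shape $l$ and $v\ge\gamma$, then $l^{-1}\log\mathbb P(\gamma\Sigma_l/l\ge v)$ is at most $-R_\infty(v)$ and tends to it. The same holds for the lower tail when $0<v\le\gamma$.

For integers $i,j$, let $w_{ij}=\int_{(j-1)/N}^{j/N}K(i/N-s)\,ds\le\|K\|_\infty/N$, and let $w_i(S)=\sum_{j\in S}w_{ij}$. The *window* of $i$ is $\{j:w_{ij}>0\}$. For $i\in I_n$ we have $w_i\{1,\dots,n\}=1-O(1/N)$ and $\hat{\bar F}_n(y\mid x_i)=w_i\{j:Y_j>y\}$. With $q_{i,s}=\hat q_n(\mu_s\mid x_i)$, it follows that
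$$w_i\{j:Y_j>q_{i,3}\}\le\mu_3,\qquad w_i\{j:Y_j\ge q_{i,1}\}>\mu_1. \tag{4}$$
The *core* of $i$ is the set of $j$ in its window with $q_{i,1}\le Y_j\le q_{i,3}$. By (4), it has at least $2\delta N$ elements. In particular $\hat b_i>0$.

Split $\{1,\dots,n\}$ into consecutive *blocks* with sizes between $N+1$ and $3N$. For a block $B$, let $B^+$ be its union with the adjacent blocks. All estimates at $i\in B$ depend only on the observations indexed by $B^+$.

Distances between observations are measured after the transformation $\phi(y)=\operatorname{sign}(y)\log(1+|y|)$. Put $X_j=\phi(Y_j)$. By **(A.1)** and **(A.2)**, there is a constant $\kappa_0$ such that
$$\mathbb E\big(e^{\zeta_j}\mathbb 1_{\{X_j\in S\}}\big)\le\kappa_0\operatorname{Leb}(S)\quad\text{for all $j$ and all Borel sets }S. \tag{5}$$
Indeed, the left side defines a measure with density $f_Z(z)(1+|y|)/(b(x_j)\bar F_Z(z))$ at $\phi(y)$, where $y=a(x_j)+b(x_j)z$.

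For $i\in I_n$, define
$$\xi_i=\log^+\frac1{\phi(q_{i,3})-\phi(q_{i,1})},\qquad \nu_i=\min\{1,(X_i-\phi(\hat a_i))_+\},\qquad \Delta_i=\log^+(\nu_ie^{\xi_i-L}),$$
and let $\Delta=k^{-1}\sum_{i\in I_n}\Delta_i$. Fix $\varepsilon\in(0,1/10)$. An index $i\in I_n$ is *regular* if
$$|q_{i,s}-a(x_i)-b(x_i)q_Z(\mu_s)|\le\varepsilon b(x_i)/4\quad\text{for }s=1,2,3,$$
and *irregular* otherwise.

### A.1 Auxiliary lemmas

The discrete analogue of a pattern is a *configuration*. This is a triple $(G,U,C)$ of finite sets of integers such that $\emptyset\ne G\subset U$, $U\cap C=\emptyset$, and
$$w_i(U)\le\mu_3,\qquad w_i(U\cup C)>\mu_1\qquad\text{for all }i\in G.$$

**Lemma 1.** *(i) Every pattern satisfies $\|c\|\ge2\delta$ and $\|c\|\ge(\mu_1-\mu_3)\|g\|$. Hence $\theta>0$ and $J_\tau(y)\ge2\delta\tau+\theta y$ for $y>0$.*

*(ii) To every configuration corresponds a pattern with $\|g\|\ge(1-o(1))|G|/N$ and $\|c\|\le(1+o(1))|C|/N$. The $o(1)$ terms do not depend on the configuration.*

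*(iii) Given a pattern, there is for large $n$ a configuration, contained in an interval of length $O(N)$, with $|G|\ge(1-\varepsilon)N\|g\|$ and $|C|\le(1+\varepsilon)N\|c\|$.*

*Proof.* (i) On $\{g>0\}$ we have $\mu_1-\mu_3\le K*c\le\|K\|_\infty\|c\|$. Moreover $\int g\,(K*c)\le\|c\|$.

For (ii) and (iii), call *$\eta$-pattern* a triple satisfying the definition with $\mu_3+\eta$ and $\mu_1-\eta$ in (3). We claim that, for small $\eta>0$, an $\eta$-pattern can be turned into a $(-\eta)$-pattern while $\|g\|$ and $\|c\|$ change by factors $1+O(\eta)$, uniformly.

The convolutions are continuous, so the constraints hold on the closure $F$ of $\{g>0\}$. Each interval $[x-1,x+1]$ with $x\in F$ therefore has $c$-mass at least $\delta$. A maximal $2$-separated subset of $F$ has at most $\|c\|/\delta$ points, and so $F'=F+[-1,1]$ has measure at most $6\|c\|/\delta$. With $s=2\eta/\min(\mu_3,1-\mu_1)$, the triple
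$$\big((1-s)g,\ (1-s)u,\ (1-s)c+s\mathbb 1_{F'}\big)$$
is a $(-\eta)$-pattern. This proves the claim.

(ii) Let $g,u,c$ be the indicators of the unions of the intervals $((j-1)/N,j/N]$ over $j$ in $G,U,C$ respectively. Then $w_i(U)=K*u(i/N)$, and likewise for $U\cup C$. We obtain an $\eta$-pattern with $\eta=\sup_{|t|\le1/N}\int|K(s+t)-K(s)|ds\to0$. The claim applies.

(iii) By the claim, we may start from a $(-\eta)$-pattern with $\eta$ small and fixed. Assign the integers $j$ independently to $G$, $U\setminus G$, $C$ or none of them. The probabilities are the averages of $g$, $u-g$, $c$ and $1-u-c$ over $((j-1)/N,j/N]$.

These step function averages converge in $L^1$, so $\mathbb E\,w_i(U)=K*u(i/N)+o(1)$ uniformly in $i$, and likewise for $U\cup C$. Only $O(N)$ indices can belong to $G$, and for each of them $i/N$ is within $1/N$ of $\{g>0\}$. By Hoeffding's inequality and a union bound, all the requirements hold with probability tending to one. ∎

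**Lemma 2.** *If $i$ is regular, then $|\hat\ell_i-\ell_i|\le\varepsilon$. There is a constant $\kappa_1>0$ such that, for all $i\in I_n$,*
$$\hat\ell_i\le\kappa_1+\ell_i+\min\{\xi_i,\ L+\Delta_i\}.$$

*Proof.* For regular $i$, one has $\hat Z_i=(Z_i+\eta)/(1+\eta')$ with $|\eta|\le\varepsilon/4$ and $|\eta'|\le\varepsilon/2$. The first statement follows.

Let $\sigma=1+|\hat a_i|$. The derivative of $\phi^{-1}$ at $x$ is $e^{|x|}$, which lies in $[\sigma/e,e\sigma]$ when $|x-\phi(\hat a_i)|\le1$. Hence $\hat b_i\ge\sigma e^{-1-\xi_i}$, and $Y_i-\hat a_i\le e\sigma\nu_i$ if $\nu_i<1$. In all cases,
$$Y_i-\hat a_i\le\sigma\,(1+(Y_i)_+). \tag{6}$$
Therefore $\hat Z_i\le e^2(1+(Y_i)_+)\nu_ie^{\xi_i}$. It remains to choose $\kappa_1$ such that $e^2(1+(Y_i)_+)\le e^{\kappa_1+\ell_i}$ for all $i$. ∎

**Lemma 3.** *There are constants $\kappa_2>0$ and $t_1\ge1$ such that the following bounds hold for every block $B$, even conditionally on any one observation.*

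*(i) For $t\ge t_1$, the probability that some $i\in B\cap I_n$ has $\xi_i\ge t$ is at most $e^{-\delta Nt/2}$.*

*(ii) For $t\ge1$, the event $\Omega_{B,t}$ that some irregular $i\in B$ has $\xi_i\ge t-1$ has probability at most $e^{-\kappa_2Nt}$.*

*Proof.* (i) If $\xi_i\ge t$, the core of $i$ contains $\lceil\delta N\rceil+1$ indices, other than the conditioning one, whose $X$-values are within $e^{-t}$ of each other. By (5), the densities of the $X_j$ are bounded by $\kappa_0$. A union bound over the subsets of $B^+$ gives the bound $2^{9N}(2\kappa_0e^{-t})^{\delta N}$ for large $t$, and (i) follows.

(ii) Let $y^\pm=a(x_i)+b(x_i)(q_Z(\mu_s)\pm\varepsilon/4)$. By uniform continuity, the conditional mean of $\hat{\bar F}_n(y^\pm\mid x_i)$ tends to $\bar F_Z(q_Z(\mu_s)\pm\varepsilon/4)$, uniformly in $i$. These two limits lie strictly on either side of $\mu_s$. Since $\sum_jw_{ij}^2\le\|K\|_\infty/N$, Hoeffding's inequality shows that $B$ contains an irregular index with probability at most $18Ne^{-\kappa N}$, for some $\kappa>0$. Use this for $t\le t_1+1$, and (i) for larger $t$. ∎

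Let $A$ be a union of blocks. The *neighbours* of $j\in A$ are the other indices of $A$ that lie in the block of $j$ or at most two blocks away. Let $r_j$ be the $\lceil\delta N\rceil$th smallest distance $|X_l-X_j|$ over the neighbours $l$ of $j$. Define
$$D_j=\log^+(1/r_j),\qquad W(A)=\sum_{j\in A}(\zeta_j+D_j).$$
The variable $W(A)$ depends only on the observations indexed by $A$. The next lemma gives the sharp exponent for clustering at all scales simultaneously.

**Lemma 4.** *For every $\lambda\in(0,1)$ there is $\kappa_\lambda$ such that, for large $n$, $\mathbb E\,e^{\lambda W(A)}\le\kappa_\lambda^{|A|}$ for all nonrandom unions of blocks $A$.*

*Proof.* Fix $\lambda'\in(\lambda,1)$ and an integer $m$ with $(1-\delta/15)^m<1-\lambda/\lambda'$. In each block of $A$, draw $m$ *anchors* uniformly with replacement, independently of the data. Let $D'_j=0$ if $j$ is an anchor. Otherwise, let $D_j'$ be the maximum of $\log^+(1/|X_j-X_l|)$ over the anchors $l$ that are neighbours of $j$. There are at most $5m$ of them.

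Some block contains at least $\delta N/5$ of the $\lceil\delta N\rceil$ neighbours of $j$ that are closest in $X$-value. Given the data, the event $D_j'\ge D_j$ thus has probability at least
$$1-(1-\delta/15)^m-m/N\ge\lambda/\lambda'.$$
Hence $\lambda D_j\le\lambda'\,\mathbb E(D_j'\mid\text{data})$, and Jensen's inequality yields
$$\mathbb E\,e^{\lambda W(A)}\le\mathbb E\prod_{j\in A}e^{\lambda'(\zeta_j+D'_j)}.$$
Given the anchors and their observations, the other factors are independent. By (5), each has conditional mean at most
$$\frac1{1-\lambda'}+5m\kappa_0\int_{-1}^1|x|^{-\lambda'}dx .$$
Given the positions of the anchors, their own factors are independent with mean $1/(1-\lambda')$. ∎

### A.2 Preliminary results

Put
$$\omega=\min(N,L),\qquad t_0=L/\sqrt\omega,\qquad d_n=\omega^{1/4}k/(Nt_0).$$
Then $\omega\to\infty$, $\sqrt\omega\le t_0=o(L)$ and $Nt_0\ge L\sqrt\omega$. A block is *collapsed* if it contains some $i\in I_n$ with $\xi_i>t_0$. Let $\mathcal A$ be the union of the sets $B^+$ over the collapsed blocks $B$.

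The first proposition is deterministic. It shows that inflating the residuals requires a definite amount of clustering.

**Proposition 1.** *Let $\tau_n=NL/k$, and let the $D_j$ be computed in $\mathcal A$. Then, with a nonrandom $o(1)$,*
$$\frac1k\sum_{j\in\mathcal A}D_j\ge(1-o(1))\,J_{\tau_n}(\Delta).$$

*Proof.* We may assume $\Delta>0$. For $t>L$, let $G_t=\{i\in I_n:\xi_i>t,\ \nu_i>e^{L-t}\}$, so that $\int_L^\infty|G_t|\,dt=k\Delta$. Let $\chi(s)=|\{j\in\mathcal A:D_j\ge s\}|$.

Fix $t$ with $G_t\neq\emptyset$. Cut $\mathbb R$ into half-open cells of length $Le^{-t}$, with a uniform random shift. For $i\in G_t$, the interval $[\phi(q_{i,1}),\phi(q_{i,3})]$ lies within one cell with probability at least $1-1/L$. Choose a shift for which this happens for at least $(1-1/L)|G_t|$ indices.

For each cell $V$, define three sets:

* $G_V$ consists of the $i\in G_t$ whose interval lies in $V$;
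* $U_V$ consists of the $j$ with $X_j$ to the right of $V$;
* $C_V$ consists of the $j$ with $X_j\in V$ that lie in the window of some $i\in G_V$.

For $i\in G_V$ we have $\nu_i>e^{L-t}\ge Le^{-t}$, so $G_V\subset U_V$. By (4), $(G_V,U_V,C_V)$ is a configuration whenever $G_V\ne\emptyset$.

Let $j\in C_V$ lie in the window of $i\in G_V$. Since $\xi_i>t_0$, both $j$ and the core of $i$ are in $\mathcal A$. The elements of this core other than $j$ are neighbours of $j$ with $X$-values in $V$. Hence $D_j\ge t-\log L$. The sets $C_V$ are disjoint, so $\sum_V|C_V|\le\chi(t-\log L)$.

Translating these configurations far apart and taking their union gives a single configuration. By Lemma 1(ii), there is a pattern with
$$\|g\|\ge(1-o(1))|G_t|/N,\qquad\|c\|\le(1+o(1))\chi(t-\log L)/N.$$
Let $\chi_0=\chi(L-\log L)$, and let $\vartheta$ be the infimum of $\chi(t-\log L)/|G_t|$ over the $t>L$ with $G_t\ne\emptyset$. Since $\chi$ is nonincreasing, these patterns show that
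$$J_{\tau_n}(\Delta)\le(1+o(1))(L\chi_0/k+\vartheta\Delta).$$
On the other hand,
$$\sum_{j\in\mathcal A}D_j=\int_0^\infty\chi(s)\,ds\ge(L-\log L)\chi_0+\vartheta k\Delta .\qquad∎$$

Let $\mathfrak A$ be the family of unions of at most $d_n$ sets $B^+$. There are at most $n/N$ blocks, so
$$\max_{A\in\mathfrak A}|A|\le9Nd_n=o(k),\qquad|\mathfrak A|\le(n/k)^{d_n}(1+k/n)^{n/N}=e^{o(k)}. \tag{7}$$
For $M>0$, put $M'=M+\kappa_1+1$ and
$$\mathcal X=\{i\text{ irregular}:\ \xi_i\le t_0,\ \ell_i+\xi_i\ge L-M'\}.$$
Let $\mathcal E$ be the event on which the following three conditions hold.

* (E1) At most $d_n$ blocks are collapsed, so that $\mathcal A\in\mathfrak A$.
* (E2) $\sum_{i\in\mathcal X}(\kappa_1+1+\xi_i)\le\varepsilon^2k$.
* (E3) Among the $\ell_i$, $i\in I_n$, at least $2k$ exceed $L-M$ and at most $k/2$ exceed $L+M$.

**Proposition 2.** *For each $\varepsilon$, $\ \lim_{M\to\infty}\limsup_{n\to\infty}k^{-1}\log\mathbb P(\mathcal E^c)=-\infty$.*

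*Proof.* The two counts in (E3) are binomial, with means equivalent to $ke^{M/\gamma}$ and $ke^{-M/\gamma}$. Chernoff's bound settles (E3).

Suppose that $V_B\ge0$ depends only on the observations in $B^+$. Splitting the blocks into three classes modulo $3$ and applying Hölder's inequality gives
$$\log\mathbb E\exp\Big(\frac13\sum_BV_B\Big)\le\sum_B\big(\mathbb E\,e^{V_B}-1\big). \tag{8}$$

For (E1), let $V_B=\delta Nt_0/4$ if $B$ is collapsed, and $V_B=0$ otherwise. By Lemma 3(i), $\mathbb E\,e^{V_B}-1\le e^{-\delta Nt_0/4}\le k/n$. By (8), (E1) fails with probability at most $\exp(-\delta\omega^{1/4}k/12+k/N)$.

For (E2), fix any $\beta>0$ and let $V_B=\beta\sum_{i\in B\cap\mathcal X}(\kappa_1+1+\xi_i)$. For integers $1\le t\le t_0+1$, let $S_t$ count the $i\in B$ with $\ell_i\ge L-M'-t$. By Potter's bounds, each index is counted with probability
$$p_t\le2(k/n)e^{2(M'+t)/\gamma}.$$
If $V_B>0$, take $t=1+\lfloor\max_{i\in B\cap\mathcal X}\xi_i\rfloor$. Then $\Omega_{B,t}$ occurs, $S_t\ge1$, and $V_B\le\beta'tS_t$ with $\beta'=\beta(\kappa_1+2)$.

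Sum over $t$ and over an index counted by $S_t$, and condition on the observation at that index. The Cauchy–Schwarz inequality and Lemma 3(ii) give
$$\mathbb E\,e^{V_B}-1\le\sum_{1\le t\le t_0+1}3Np_t\,e^{-\kappa_2Nt/2}\,e^{\beta't}\exp\big(\tfrac32Np_te^{2\beta't}\big).$$
Since $t_0=o(\log(n/k))$, we have $p_te^{2\beta't}\to0$ uniformly in $t$. The sum is therefore
$$O(Nk/n)\sum_{t\ge1}e^{-\kappa_2Nt/4}=o(Nk/n).$$
By (8), (E2) fails with probability at most $\exp(-\beta\varepsilon^2k/3+o(k))$, and $\beta$ is arbitrary. ∎

Let $\zeta^A_{(j)}$ and $\ell^A_{(j)}$ denote order statistics over $I_n\setminus A$. Put
$$k_0=\lceil2\varepsilon^2k\rceil,\qquad l=k+k_0,\qquad l'=k-2k_0,$$
$$\Sigma_l(A)=\sum_{j\le l}\big(\zeta^A_{(j)}-\zeta^A_{(l+1)}\big),\qquad\Sigma'(A)=\sum_{k_0/\varepsilon\le j\le l'}j\big(\zeta^A_{(j)}-\zeta^A_{(j+1)}\big).$$
For nonrandom $A$ with $|A|=o(k)$, both variables are independent of the observations indexed by $A$. By Rényi's representation they are Gamma distributed, with shapes $l$ and $(1-2\varepsilon-4\varepsilon^2+o(1))k$ respectively.

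**Proposition 3.** *Let $A_0\subset I_n$ be nonrandom and possibly empty, with $|A_0|=o(k)$. On $\mathcal E$,*
$$\hat\gamma_n\le\frac{(1+\varepsilon)\gamma}k\Big(\Sigma_l(\mathcal A)+\sum_{j\in\mathcal A}\zeta_j\Big)+\Delta+5\varepsilon, \tag{9}$$
$$\hat\gamma_n\ge\frac{(1-\varepsilon)^2\gamma}k\,\Sigma'(A_0)+\frac1k\sum_{i\in A_0}(\hat\ell_i-L-M-1)_+-3\varepsilon. \tag{10}$$

*Proof.* On $\mathcal E$ we have $|\mathcal A|+|\mathcal X|\le k_0$. By Lemma 2, an irregular $i\notin\mathcal A$ belongs to $\mathcal X$ as soon as $\max(\ell_i,\hat\ell_i)\ge L-M-1$. Write $\hat s=\hat\ell_{(k+1)}$.

Let $s^-=\ell^{\mathcal A}_{(l+1)}$, which exceeds $L-M$ by (E3). Among the $l+1$ largest $\ell_i$ outside $\mathcal A$, at least $k+1$ have regular indices. Thus $\hat s\ge s^--\varepsilon\ge L-M-1>0$, and
$$k\hat\gamma_n=\sum_{i\in I_n}(\hat\ell_i-\hat s)_+ .$$
At most $k$ terms are nonzero. By Lemma 2, a nonzero term is at most

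* $(\ell_i-s^-)_++2\varepsilon$, if $i\notin\mathcal A$ is regular;
* $(\ell_i-s^-)_++\kappa_1+1+\xi_i$, if $i\notin\mathcal A$ is irregular, and then $i\in\mathcal X$;
* $M'+\ell_i+\Delta_i$, if $i\in\mathcal A$.

Potter's bounds give
$$\sum_{i\in I_n\setminus\mathcal A}(\ell_i-s^-)_+\le(1+\varepsilon)\gamma\Sigma_l(\mathcal A)+\varepsilon l,\qquad \ell_i\le(1+\varepsilon)\gamma\zeta_i+O(1).$$
Together with (E2) and (7), this proves (9).

Now let $s^+=\ell^{A_0}_{(l'+1)}$, which lies in $[L-M,L+M]$ by (E3). If $\hat\ell_i>s^++\varepsilon$ and $i\notin\mathcal A\cup\mathcal X\cup A_0$, then $i$ is regular and $\ell_i>s^+$. So at most $l'+2k_0=k$ indices have $\hat\ell_i>s^++\varepsilon$, and $\hat s\le s^++\varepsilon$.

At most $k_0$ of the $l'$ largest $\ell_i$ outside $A_0$ have irregular indices. Hence
$$k\hat\gamma_n\ge\sum_{k_0<j\le l'}\big(\ell^{A_0}_{(j)}-s^+\big)-2\varepsilon k+\sum_{i\in A_0}(\hat\ell_i-L-M-1)_+ .$$
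Inequality (10) follows from Potter's bounds and
$$\sum_{k_0<j\le l'}\big(\zeta^{A_0}_{(j)}-\zeta^{A_0}_{(l'+1)}\big)=\sum_{k_0<j\le l'}(j-k_0)\big(\zeta^{A_0}_{(j)}-\zeta^{A_0}_{(j+1)}\big)\ge(1-\varepsilon)\Sigma'(A_0).\qquad∎$$

### A.3 Proofs of main results

**Proof of Theorem 1.** In each of the four steps, $\varepsilon$ is fixed first. By Proposition 2, $M$ can then be chosen so that $\mathbb P(\mathcal E^c)$ is negligible with respect to the exponential bound being proved. Note that $\tau_n\to\tau$.

*Upper tail, upper bound.* Suppose first that $\tau<\infty$. The function $R^+(v)=R_\infty(\max(v,\gamma))$ is nondecreasing and $(1/\gamma)$-Lipschitz on $\mathbb R$. Since $J_\tau$ is nondecreasing,
$$R_\tau(v)=\inf_{y\ge0}\{R^+(v-y)+J_\tau(y)\},$$
and so $R_\tau$ is continuous. The definition of $J_\tau$ also gives $J_{\tau_n}\ge(1-o(1))J_\tau$.

Put $v'=(v-5\varepsilon)/(1+\varepsilon)^2$, with $\varepsilon$ so small that $v'>\gamma$. On $\mathcal E\cap\{\hat\gamma_n\ge v\}$, (9) gives
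$$v'-\Delta\le\frac{\gamma\Sigma_l(\mathcal A)}l+\frac\gamma k\sum_{j\in\mathcal A}\zeta_j.$$
Take $y=\Delta$ in the above infimum. The Lipschitz property and Proposition 1 yield
$$(1-o(1))\,kR_\tau(v')\le l\,R^+\big(\gamma\Sigma_l(\mathcal A)/l\big)+W(\mathcal A).$$

For a nonrandom $A\in\mathfrak A$ in place of $\mathcal A$, the two terms on the right are independent. By Cramér's bound, the first is stochastically smaller than a standard exponential variable. Markov's inequality, Lemma 4 and a union bound based on (7) give, for every $\lambda\in(0,1)$,
$$\mathbb P(\mathcal E\cap\{\hat\gamma_n\ge v\})\le\exp\big(-\lambda kR_\tau(v')+o(k)\big).$$
Let $\lambda\uparrow1$ and $\varepsilon\downarrow0$.

If $\tau=\infty$, then $J_{\tau_n}\ge J_T$ eventually, for any finite $T$. The bound therefore holds with $R_T(v)$. By Lemma 1(i), $R_T(v)=R_\infty(v)$ as soon as $2\delta T\ge R_\infty(v)$.

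*Upper tail, lower bound.* Apply (10) with $A_0=\emptyset$ and Cramér's theorem, and let $\varepsilon\downarrow0$. This gives
$$\liminf k^{-1}\log\mathbb P(\hat\gamma_n\ge v)\ge-R_\infty(v),$$
which settles the case $\tau=\infty$ and the term $y=0$ of $R_\tau$.

Let now $\tau<\infty$, so that $N=o(k)$. Fix $y\in(0,v-\gamma]$ and a pattern. Take the configuration of Lemma 1(iii) and translate it near $n/2$. Let $A_0\subset I_n$ be an interval of $O(N)$ indices containing it and the windows of all $i\in G$. Put $a_0=a(1/2)$. By **(A.1)**, there is $\eta>0$ such that the densities of the $Y_j$, $j\in A_0$, are uniformly bounded away from zero on $[a_0-\eta,a_0+3\eta]$.

With $T=L+ky/(N\|g\|)$, consider the event
$$Y_j\in[a_0,a_0+e^{-T}]\ \ (j\in C),\qquad Y_j\in[a_0+2\eta,a_0+3\eta]\ \ (j\in U),\qquad Y_j\in[a_0-\eta,a_0)\ \ (\text{other }j\in A_0).$$
Its probability is at least
$$e^{-T|C|-O(N)}\ge\exp\big\{-(1+\varepsilon)k\|c\|(\tau+y/\|g\|)-o(k)\big\}.$$
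On this event, for $i\in G$, the three quantiles $q_{i,s}$ lie in $[a_0,a_0+e^{-T}]$, so $\hat Z_i\ge\eta e^T$. The second term of (10) is then at least $(1-\varepsilon)y-o(1)$.

The event is independent of $\Sigma'(A_0)$. Applying Cramér's theorem and letting $\varepsilon\downarrow0$, we get
$$\liminf\frac1k\log\mathbb P(\hat\gamma_n\ge v)\ge-R_\infty(v-y)-\|c\|\Big(\tau+\frac y{\|g\|}\Big).$$
It remains to optimize over $y$ and the pattern.

*Lower tail, upper bound.* Apply (10) with $A_0=\emptyset$ and Cramér's theorem, and let $\varepsilon\downarrow0$.

*Lower tail, lower bound.* Fix $v'\in(0,v)$. Let $\bar l=l+\lceil9Nd_n\rceil$ and $\mathcal F=\{\gamma\Sigma_{\bar l}(\emptyset)\le kv'\}$. For every $A\in\mathfrak A$ we have $\Sigma_l(A)\le\Sigma_{\bar l}(\emptyset)$.

On $\mathcal E\cap\mathcal F\cap\{W(\mathcal A)\le\varepsilon k\}$, Proposition 1 and Lemma 1(i) give $\Delta\le2\varepsilon/\theta$. Then (9) gives $\hat\gamma_n\le v$, provided $\varepsilon$ is small. Moreover,
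$$\mathbb P(\mathcal E\cap\mathcal F\cap\{W(\mathcal A)>\varepsilon k\})\le\sum_{A\in\mathfrak A}\mathbb P(\gamma\Sigma_l(A)\le kv')\,\mathbb P(W(A)>\varepsilon k)\le\mathbb P(\mathcal F)\,e^{-\varepsilon k/2+o(k)}.$$
The last step uses (7), Lemma 4 with $\lambda=1/2$, and Cramér's theorem with $\bar l\sim l$. Hence
$$\mathbb P(\hat\gamma_n\le v)\ge(1-o(1))\mathbb P(\mathcal F)-\mathbb P(\mathcal E^c).$$
Apply Cramér's theorem, and let $\varepsilon\downarrow0$ and $v'\uparrow v$. ∎

**Proof of Corollary 1.** We have $R_\infty'(v)=1/\gamma-1/v$ and $J_\tau(y)\ge\theta y$. If $\theta\gamma\ge1$, the infimum defining $R_\tau$ is therefore attained at $y=0$. If $\theta\gamma<1$ and $\tau<\infty$, then, as $v\to\infty$,
$$R_\tau(v)\le J_\tau(v-\gamma)=(\theta+o(1))v,$$
whereas $R_\infty(v)\sim v/\gamma$. Finally $J_0(y)=\theta y$, and the formula for $R_0$ follows by solving $R'_\infty(v-y)=\theta$. ∎

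**Proof of Theorem 2.** Let $F$ be the closure of $\{g>0\}$. By continuity, (3) holds on $F$. For the upper bounds, it suffices to exhibit periodic triples satisfying (3). Indeed, restricting $g$ to $[-T,T]$ and $u,c$ to $[-T-1,T+1]$ gives patterns whose ratio $\|c\|/\|g\|$ tends to the ratio over one period.

(i) The first lower bound is Lemma 1(i). The constant triple $g=u=\mu_3$, $c=\mu_1-\mu_3$ gives the upper bound.

Let $K$ be even and nonincreasing on $[0,\infty)$. For $y\in\mathbb R$, let $x$ be the last point of $F$ in $(-\infty,y]$, if there is one. Then
$$\int_{-\infty}^yK(y-s)g(s)\,ds\le K*g(x)\le\mu_3.$$
The same holds to the right of $y$, so $K*g\le2\mu_3$ everywhere. Consequently
$$(\mu_1-\mu_3)\|g\|\le\int g\,(K*c)=\int c\,(K*g)\le2\mu_3\|c\|.$$

(ii) Put $P=2p\le1/2$, and write $g[s,t]=\int_s^tg$, and likewise for $c$. We must show that $\theta=1/P-2/3$.

*Upper bound.* Take the period $1+P$. On $[-P,0]$, let $g=u=1$ and $c=0$. On $(0,1)$, let $g=u=0$, with $c=1$ on $[P,1-P]$ and $c=2/3$ elsewhere. The $c$-mass of a period is $1-2P/3$.

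For $x\in[-P,0]$, the interval $[x-1,x+1]$ has $u$-mass $P$. It covers the two adjacent unit intervals, except for end pieces of total length $P$ on which $c=2/3$. Its $c$-mass is thus $2-2P$, and (3) holds. The ratio over one period is $1/P-2/3$.

*Lower bound.* Every pattern satisfies
$$g[x-1,x+1]\le P,\qquad c[x-1,x+1]\ge2-2P\qquad(x\in F).$$
Since $c\le1$, it follows that, for $x\le x'$ in $F$,
$$c[x+1,x'+1]\ge2-2P-(2-(x'-x))_+ . \tag{11}$$

Define $s_1=\min F$ and $s_{j+1}=\min(F\cap[s_j+1,\infty))$ for as long as possible, ending with $s_m$. Going backwards, define $t_m=\max F$ and $t_j=\max(F\cap(-\infty,t_{j+1}-1])$. Downward induction shows that $t_j$ exists and that
$$s_j\le t_j<s_j+1 .$$
Extend $g$, $c$, $F$ and both sequences periodically, with a period so large that the copies of the supports are more than $2$ apart. All the above relations then hold for $j\in\mathbb Z$.

Let $g_j=g[s_j,s_{j+1}]=g[s_j,s_j+1]\le P$, and let $e_j=(g_j+g_{j+1}-P)_+\le P$. The constraint on $g$ at $s_{j+1}$ gives $e_j\le g[s_j,s_{j+1}-1]$. Now $g\le1$, $s_{j+1}\le t_{j+1}$, and $g$ vanishes on $(t_j,t_{j+1}-1]$. Hence
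$$e_j\le s_{j+1}-s_j-1\qquad\text{and}\qquad e_j\le t_j-s_j .$$

Put $\alpha_j=t_{j+1}-s_j-1$ and $\beta_j=s_{j+2}-t_j-1$. Then
$$\begin{aligned}\alpha_j&=(s_{j+1}-s_j-1)+(t_{j+1}-s_{j+1})\ge e_j+e_{j+1},\\ \beta_j&\ge s_{j+2}-s_j-2\ge e_j+e_{j+1},\\ \alpha_j+\beta_j&=(t_{j+1}-t_j)+(s_{j+2}-s_j-2)\ge1+e_j+e_{j+1}.\end{aligned}$$
As $e_j+e_{j+1}\le2P\le1$, these three inequalities give
$$(1-\alpha_j)_++(1-\beta_j)_+\le1-e_j-e_{j+1}.$$

Apply (11) to the pairs $(s_j,t_{j+1})$ and $(t_j,s_{j+2})$, for $j=1,\dots,m$. These are the pairs three places apart in the nondecreasing sequence $\dots,s_j,t_j,s_{j+1},t_{j+1},\dots$, taken over one period. The left sides of (11) therefore add up to $3\|c\|$. Using $\sum_{j=1}^me_j\ge2\|g\|-mP$, then $P\le1/2$ and $m\ge\|g\|/P$, we obtain
$$3\|c\|\ge m(3-4P)+2\sum_{j=1}^me_j\ge m(3-6P)+4\|g\|\ge(3/P-2)\|g\|.$$

(iii) The lower bound follows from (i). For the upper bound, take the period $1$ and $d=0.258$. Let $(g,u,c)=(1,1,0)$ on $[0,d]$ and $(g,u,c)=(0,0,0.671)$ on $(d,1)$.

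On $[0,1]$, the periodized kernel is
$$K(t)+K(t-1)=\tfrac{15}{16}\big(1+2t^2(1-t)^2\big),$$
which increases on $[0,1/2]$. Its primitive $\Phi$ with $\Phi(0)=0$ is thus convex there. For $x\in[0,d]$ we have $K*u(x)=\Phi(x)+\Phi(d-x)$, so that
$$0.241<\tfrac{15}{16}d\le K*u(x)\le\Phi(d)=\tfrac{15}{16}\big(d+\tfrac23d^3-d^4+\tfrac25d^5\big)<0.249 .$$
Moreover $K*(u+c)(x)=0.671+0.329\,K*u(x)>3/4$. Hence (3) holds, and $\theta\le0.671\times0.742/0.258<1.93$. ∎

**Proof of Theorem 3.** (i) Since $\rho_n\to0$, the floor is inactive at regular indices. Elsewhere it can only decrease a positive residual. By (6), a floored residual is at most $(1+(Y_i)_+)/\rho_n\le e^L(1+(Y_i)_+)$. Lemma 2 therefore holds for the floored residuals, with $\Delta_i$ replaced by $0$.

Proposition 3 uses the residuals only through Lemma 2. Thus (9) with $\Delta$ replaced by $0$, and (10), hold for $\check\gamma_n$. The proof of Theorem 1, with $y=0$ and $A_0=\emptyset$ throughout, then gives the rate $R_\infty$ in both tails.

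(ii) Take $\rho_n=1/q_Z(k/n)$. If the minimum in the statement is at least $\rho_n$, then $\hat\gamma_n=\check\gamma_n$. By (i) and Theorem 1, the conditional probability of this event is at most
$$\frac{\mathbb P(\check\gamma_n\ge v)}{\mathbb P(\hat\gamma_n\ge v)}=\exp\big\{-k\big(R_\infty(v)-R_\tau(v)\big)+o(k)\big\}\to0 .\qquad∎$$
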